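# Proper Interpolation of Depth-3 Circuits with Two Multiplication Gates is NP-Hard over Large Fields of Fixed Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shpilka showed how to interpolate a sum of two products of linear functions (a $\Sigma\Pi\Sigma(2)$ circuit) of degree $d$ over a finite field $\mathbb F$. His running time depends on $|\mathbb F|$ rather than on $\log|\mathbb F|$, and when the rank is low his output may have many multiplication gates. We show that, under standard assumptions, these two drawbacks cannot be removed together. Fix any prime $p$, let the field $\mathbb F=\mathbb F_{p^N}$ be part of the input, and require circuits to have coefficients in $\mathbb F$.

1. Recognition: It is NP-hard to decide whether a polynomial in three variables, given by all of its coefficients, has a $\Sigma\Pi\Sigma(2)$ circuit. The same holds for every fixed number $k\ge2$ of gates, with $2k-1$ variables.
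2. Interpolation: Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm finds a $\Sigma\Pi\Sigma(2)$ circuit in time $\mathrm{poly}(d,\log|\mathbb F|)$, even when exactly one circuit exists. Under the randomized exponential time hypothesis, no algorithm for general $\Sigma\Pi\Sigma(2)$ inputs finds one in time $|\mathbb F|^{o(1)}\mathrm{poly}(d)$.

The proof identifies the circuits for a certain polynomial with pairs of values at which two rational functions split completely. It then encodes satisfying assignments as such values.

## 1 Introduction

An interpolation algorithm receives black-box access to a polynomial that has a small circuit, and must produce a circuit for it. The algorithm is *proper* if its output belongs to the same class as the hidden circuit. This paper is about proper interpolation of $\Sigma\Pi\Sigma(k)$ circuits, that is, of sums of $k$ products of linear functions.

For $k=1$ the task is factoring, which takes randomized time polynomial in the number of variables, the degree and $\log|\mathbb F|$. We prove that over large fields of fixed characteristic the task is NP-hard already for $k=2$. Our polynomials have three variables, so all their coefficients can be read from the black box in polynomial time. The hard part is to write them with two gates.

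### 1.1 Algorithms for depth-3 circuits

Shpilka [Shp09] interpolated $\Sigma\Pi\Sigma(2)$ circuits in time quasi-polynomial in the number of variables, the degree $d$ and $|\mathbb F|$. His algorithm is proper when the rank is $\Omega(\log^2 d)$. Below that rank it may return quasi-polynomially many gates. Karnin and Shpilka [KS09] gave an improper algorithm for every constant $k$.

Gupta, Kayal and Lokam [GKL12] asked whether the dependence on the field can be made polynomial in $\log|\mathbb F|$. Sinha [Sin22] achieved this for $k=2$ and rank at least $5$, in every characteristic. His algorithm is proper and runs in polynomial time for rank $\Omega(\log^3d)$. For lower rank it is improper and quasi-polynomial in $d$. He conjectured that proper and efficient algorithms exist for every constant $k$, at least for high rank, and pointed to the lack of uniqueness as the difficulty in low rank.

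Following work of Saraf and Shringi on $k=3$ [SS25], Saraf, Shringi and Varadarajan [SSV25] gave a quasi-polynomial algorithm for every constant $k$ over $\mathbb R$, $\mathbb C$ and finite fields of large characteristic. It outputs a generalized depth-3 circuit, so it is also improper.

Some subclasses do have efficient proper algorithms. Bhargava, Saraf and Volkovich [BSV21] learn set-multilinear $\Sigma\Pi\Sigma(k)$ circuits properly, for constant $k$, over all sufficiently large finite fields. Their running time is polynomial in the number of variables, $d$ and $\log|\mathbb F|$. They obtain the same for multilinear and powering circuits in large characteristic.

### 1.2 Earlier hardness results

Minimizing the number of gates is NP-hard for set-multilinear circuits [Hås90] and for powering circuits [Shi16]. In those reductions the number of gates grows with the instance. For two gates, Volkovich [Vol16] showed that an efficient *deterministic* proper algorithm would compute square roots in $\mathbb F$. This does not affect randomized algorithms. We know of no earlier NP-hardness result for $\Sigma\Pi\Sigma(k)$ circuits over finite fields with $k$ constant.

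We borrow from Kipnis and Shamir [KS99] the idea of packing many Boolean unknowns into one element of a large field. Cheng, Hill and Wan [CHW11] used the same idea for counting problems. Their hard instances are sparse polynomials of exponential degree. Our main task is to achieve a similar effect with polynomial degree.

### 1.3 Definitions and statement of the results

Throughout, $p$ is a fixed prime, and implicit constants may depend on it. The field $\mathbb F_{p^N}$ is specified by an irreducible polynomial of degree $N$ over $\mathbb F_p$.

A $\Sigma\Pi\Sigma(k)$ circuit over $\mathbb F$ is an expression $M_1+\dots+M_k$, where each gate $M_i$ is a product of linear functions with coefficients in $\mathbb F$. Linear functions may have constant terms, and may themselves be constant. The degree of the circuit is $\max_i\deg M_i$. Its rank is the dimension spanned by the linear functions that remain after dividing by the g.c.d. of the gates. We identify two circuits if their gates compute the same polynomials up to order.

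**Theorem 1.** *Fix a prime $p$ and an integer $k\ge2$. Given a finite field $\mathbb F$ of characteristic $p$ and the dense list of coefficients of a polynomial $f$ over $\mathbb F$ in $2k-1$ variables, it is NP-complete to decide whether $f$ has a $\Sigma\Pi\Sigma(k)$ circuit over $\mathbb F$ of degree at most $\deg f$. The problem remains NP-hard if the degree of the circuit is unrestricted.*

By a *proper algorithm in characteristic $p$* we mean a randomized algorithm with the following behavior. It receives a finite field $\mathbb F$ of characteristic $p$, an integer $d$, and a black box for a polynomial $f$ in three variables that has a $\Sigma\Pi\Sigma(2)$ circuit of degree $d$ over $\mathbb F$. With probability at least $2/3$ it outputs a $\Sigma\Pi\Sigma(2)$ circuit over $\mathbb F$ for $f$, of any degree. Queries from extension fields are allowed.

A 3CNF formula has *size* $n$ if it has at most $n$ variables and clauses in total. The randomized exponential time hypothesis (rETH) says that, for some $\delta>0$, satisfiability of formulas of size $n$ cannot be decided in randomized time $O(2^{\delta n})$. By the sparsification lemma [IPZ01], this is equivalent to the usual form of the hypothesis.

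**Theorem 2.** *For every prime $p$ the following hold.*

- *If a proper algorithm in characteristic $p$ runs in time polynomial in $d$ and $\log|\mathbb F|$, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time quasi-polynomial in $d$ and $\log|\mathbb F|$, then NP has randomized quasi-polynomial time algorithms. Both statements hold even if the algorithm succeeds only when $f$ has a unique $\Sigma\Pi\Sigma(2)$ circuit.*
- *Assume rETH. Then for every $c>0$ there is $\varepsilon>0$ such that no proper algorithm in characteristic $p$ runs in time $O(|\mathbb F|^{\varepsilon}d^{c})$.*

Thus the restriction to high rank cannot be dropped from Sinha's proper algorithm or from his conjecture, unless $\mathrm{NP}=\mathrm{RP}$. Nor can it be replaced by uniqueness. Under rETH, a proper algorithm that is polynomial in $d$ must pay a power of $|\mathbb F|$, as the exhaustive searches in [Shp09] do.

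Both theorems follow from one construction. Write $\#\Phi$ for the number of satisfying assignments of $\Phi$.

**Theorem 3.** *Given a 3CNF formula $\Phi$ of size $n$ and an integer $1\le\tau\le n$, one can compute in deterministic time $n^{O(1)}2^{O(n/\tau)}$ a field $\mathbb F$ of characteristic $p$ and a polynomial $f$ over $\mathbb F$ in three variables, with*
$$\log|\mathbb F|=O(n\tau),\qquad \deg f\le n^{O(1)}2^{O(n/\tau)},$$
*such that $f$ has exactly $\binom{\#\Phi+1}{2}$ $\Sigma\Pi\Sigma(2)$ circuits over $\mathbb F$. Each of them has degree $\deg f$ and rank at most $4$.*

In particular, counting $\Sigma\Pi\Sigma(2)$ circuits over such fields is #P-hard.

### 1.4 Our techniques

Call $t$ a *split value* of a rational function $g$ if all solutions of $g(x)=t$ are defined over $\mathbb F$. Let $f$ be the numerator of $g(x)-h(y)$, homogenized in $y$. We show that when $\deg g\ne\deg h$, the circuits for $f$ correspond to pairs of common split values of $g$ and $h$. In our construction $\infty$ is always a common split value, so the question is whether there is another one.

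A split value is a single field element, but it must pass one test for each point of a fiber. These tests can be independent. A function of polynomial degree can therefore have an exponentially small fraction of split values. We use this in two ways.

1. The tests for $g$ range over a coset of an additive subgroup. They confine $t$ to a subfield of large index, whose defining equation has exponential degree.
2. The tests for $h$ range over an orbit of a dihedral group. For $t$ in that subfield, they say that $t$ comes from a factorization $a=uu'$ in which both factors lie in a prescribed $\mathbb F_p$-subspace $U$.

Finally, we show that deciding whether $a\in U\cdot U$ is NP-hard.

Polynomials that are constant on cosets were used by Tamo and Barg [TB14] to obtain many split values. Here we need to control the set of common split values exactly.

### 1.5 What remains open

Our hard fields have small characteristic and are very large. The results do not exclude a proper algorithm that is quasi-polynomial in $|\mathbb F|$. They do not cover prime fields or rank at least $5$. They also rely on the output being over $\mathbb F$: our polynomials always have two-gate circuits over the algebraic closure.

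### 1.6 Organization

Section 2 collects the tools. Section 3 relates circuits to split values, and Section 4 treats factorization inside a subspace. Section 5 constructs $g$ and $h$. The three theorems are proved in Section 6.

## 2 Preliminaries

In fixed characteristic, the field $\mathbb F_{p^N}$ can be constructed [Sho90], and univariate polynomials over it can be factored [Ber70], in deterministic polynomial time. Together with linear algebra, this lets us compute subfields, their generators and embeddings between fields. We can also find a primitive $m$-th root of unity, if the field has one, in time $\mathrm{poly}(N,m)$.

We use two standard properties of the trace [LN97].

**Fact 4.** *Let $L$ be a finite extension of $\mathbb F_s$. Every $\mathbb F_s$-linear map $L\to\mathbb F_s$ has the form $z\mapsto\mathrm{Tr}_{L/\mathbb F_s}(cz)$ for some $c\in L$. For $z\in L$, the equation $x^s-x=z$ has a root in $L$ if and only if $\mathrm{Tr}_{L/\mathbb F_s}(z)=0$, and in that case all its roots lie in $L$.*

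The next lemma belongs to Ore's theory of additive polynomials [Ore33].

**Lemma 5.** *Let $\Lambda\subseteq\mathbb F$ be an $\mathbb F_p$-subspace of codimension $j$. In time $\mathrm{poly}(p^j,\log|\mathbb F|)$ one can compute $A\in\mathbb F[y]$ of degree $p^j$ such that, for $w\in\overline{\mathbb F}$, all roots of $A(y)=w$ lie in $\mathbb F$ if and only if $w\in\Lambda$.*

*Proof.* It suffices to find an additive polynomial $A$ of degree $p^j$ with $A(\mathbb F)=\Lambda$. Its kernel in $\mathbb F$ then has $p^j$ elements, so each $w\in\Lambda$ has all its $p^j$ preimages in $\mathbb F$.

For $j=0$ take $A=y$. For $j>0$, choose $\Lambda'\supset\Lambda$ of codimension $j-1$, and let $A'$ be its polynomial. The set $\{z\in\mathbb F:A'(z)\in\Lambda\}$ is a hyperplane, given by $\mathrm{Tr}_{\mathbb F/\mathbb F_p}(cz)=0$ for some $c\ne0$. By Fact 4, the polynomial $A(y)=A'((y^p-y)/c)$ has image $\Lambda$. $\square$

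### 2.1 Split values

A rational function $g$ over $\mathbb F$ of degree $D\ge1$ is a quotient $g_1/g_0$ of coprime forms $g_0,g_1\in\mathbb F[x_0,x_1]$ of degree $D$. Viewed as a function of $x=x_1/x_0$, it maps $\overline{\mathbb F}\cup\{\infty\}$ onto itself. Degrees multiply under composition. Put $G_t=g_1-tg_0$ for $t\in\mathbb F$, and $G_\infty=g_0$.

**Definition 6.** An element $t\in\mathbb F\cup\{\infty\}$ is a *split value* of $g$ if $G_t$ is a product of linear forms over $\mathbb F$. Equivalently, $g^{-1}(t)\subseteq\mathbb F\cup\{\infty\}$. Repeated factors are allowed. We denote the set of split values by $\mathrm{Split}(g)$.

### 2.2 Packing many products into one

Let $*$ denote the coordinatewise product. A *$(b,\nu)$-embedding* is a pair of $\mathbb F_p$-linear maps $\varphi:\mathbb F_p^b\to\mathbb F_{p^\nu}$ and $\psi:\mathbb F_{p^\nu}\to\mathbb F_p^b$ such that
$$\psi(\varphi(v)\varphi(w))=v*w\quad\text{for all }v,w.$$
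Taking $w=(1,\dots,1)$ shows that $\varphi$ is injective, so $\nu\ge b$. These are the reverse multiplication-friendly embeddings of [CCXY18, BMN18].

**Lemma 7.** *In time $\mathrm{poly}(n)$ one can compute a $(2n,\nu)$-embedding in which $\nu=O(n)$ is a power of two.*

Appendix A derives the lemma from the existence theorem of [CCXY18].

## 3 From circuits to split values

In this section we determine all the $\Sigma\Pi\Sigma(2)$ circuits for a family of polynomials. Let $g=g_1/g_0$ and $h=h_1/h_0$ be rational functions over $\mathbb F$ of degrees $D_1,D_2\ge1$. Their variables are $\bar x=(x_0,x_1)$ and $\bar y=(y_0,y_1)$, respectively. Define
$$P=g_1(\bar x)h_0(\bar y)-g_0(\bar x)h_1(\bar y),\qquad f=P|_{x_0=1}.\tag{1}$$
Define $H_t$ from $h$ in the same way as $G_t$ from $g$. For distinct $t,t'\in\mathbb F\cup\{\infty\}$, expansion gives
$$G_tH_{t'}-G_{t'}H_t=\lambda P,\tag{2}$$
where $\lambda=t-t'$ if both values are finite, and $\lambda=\pm1$ otherwise. So two common split values yield a circuit. We prove that every circuit arises in this way.

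**Theorem 8.** *Suppose that $D_1\ne D_2$. Then the $\Sigma\Pi\Sigma(2)$ circuits for $f$ over $\mathbb F$ are in bijection with the two-element subsets of $\mathrm{Split}(g)\cap\mathrm{Split}(h)$. Each circuit has degree $D_1+D_2=\deg f$ and rank at most $4$.*

Call a linear form *mixed* if it involves both $\bar x$ and $\bar y$. Two lemmas will show that no gate has a mixed factor. The rest of the proof is linear algebra.

**Lemma 9.** *For every nonzero $\xi\in\overline{\mathbb F}^2$, the forms $P(\xi,\bar y)$ and $P(\bar x,\xi)$ are nonzero.*

*Proof.* The forms $h_0,h_1$ are linearly independent. Hence $P(\xi,\bar y)=0$ would give $g_0(\xi)=g_1(\xi)=0$, contrary to coprimality. The other case is symmetric. $\square$

**Lemma 10.** *Suppose that $D_1\ne D_2$, and let $\ell$ be a mixed form. Then $P|_{\ell=0}$ is nonzero and is not a product of linear forms.*

*Proof.* Separate invertible changes of $\bar x$ and of $\bar y$ preserve all our assumptions, so we may take $\ell=x_0-y_0$. It is enough to show that $\Psi(X,Y)=P(1,X,1,Y)$ is nonzero and is not a product of linear functions.

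Lemma 9 with $\xi=(0,1)$ shows that $\Psi$ has degree exactly $D_1$ in $X$ and exactly $D_2$ in $Y$. With $\xi=(1,c)$, it shows that $\Psi$ has no factor $X-c$ or $Y-c$. So every nonconstant linear factor of $\Psi$ has degree one in each variable. A complete factorization would force $D_1=D_2$. $\square$

*Proof of Theorem 8.* Put $d=D_1+D_2$. By Lemma 9, $x_0$ does not divide $P$, so $\deg f=d$. Let $f=M_1+M_2$ be a circuit of degree $D\ge d$. Homogenizing to degree $D$ gives
$$x_0^{D-d}P=\widehat M_1+\widehat M_2,\tag{3}$$
where each $\widehat M_i$ is zero or a product of linear forms.

Suppose that a mixed form $\ell$ divides $\widehat M_1$, and restrict (3) to $\ell=0$. By Lemma 10 the left side stays nonzero. The right side becomes a product of linear forms. By unique factorization $P|_{\ell=0}$ is also such a product, contradicting Lemma 10. The same argument applies to $\widehat M_2$. In particular neither gate is zero, and
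$$\widehat M_i=S_i(\bar x)\,T_i(\bar y),$$
where $S_i$ and $T_i$ are products of linear forms.

Regard both sides of (3) as polynomials in $\bar y$. The coefficients on the left span the two-dimensional space $x_0^{D-d}\,\mathrm{span}(g_0,g_1)$. The coefficients on the right lie in $\mathrm{span}(S_1,S_2)$. These two spaces must therefore be equal. After moving scalars into the $T_i$, we get
$$S_1=x_0^{D-d}G_t,\qquad S_2=x_0^{D-d}G_{t'}$$
for distinct $t,t'\in\mathbb F\cup\{\infty\}$. Since $G_t$ and $G_{t'}$ are independent, comparison with (2) gives $T_1=H_{t'}/\lambda$ and $T_2=-H_t/\lambda$. Thus $t$ and $t'$ are common split values, and the circuit is the one obtained from (2) by setting $x_0=1$. In particular it has degree $d$.

The gates determine $G_t(1,x_1)$ and $G_{t'}(1,x_1)$ up to scalars, so different pairs give different circuits. Finally, linear functions in three variables span a space of dimension at most $4$. $\square$

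## 4 Factorization inside a subspace

Let $K$ be a finite field of characteristic $p$, let $U\subseteq K$ be an $\mathbb F_p$-subspace, and let $a\in K^*$. Put
$$W=\{u\in U\setminus\{0\}:\ a/u\in U\}.$$
The sets $\mathbb F_p^*u\cup\mathbb F_p^*(a/u)$, for $u\in W$, partition $W$. We call them *classes*. A class is a factorization of $a$ inside $U$, up to order and scaling by $\mathbb F_p^*$. Let
$$\kappa_0=3(p+2)(p^2+1).$$

**Theorem 11.** *Given a 3CNF formula $\Phi$ of size $n$, one can compute in polynomial time $K$, $U$ and $a$ such that $W$ has exactly $\#\Phi$ classes. Moreover $[K:\mathbb F_p]=\kappa_0\nu$, where $\nu$ is a power of two and $2n\le\nu=O(n)$.*

We first rewrite the formula using $\mathbb F_p$-linear conditions and a single field multiplication. We then replace the multiplication by a power, and the power by an inversion.

*Proof.* **Step 1: One multiplication.** For each Boolean variable $z$ write the equation $z(1-z)=0$ over $\mathbb F_p$. For each clause $l_1\vee l_2\vee l_3$ introduce a new variable $w$ and the equations
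$$(1-l_1)(1-l_2)=w,\qquad w(1-l_3)=0,$$
where the literal $\neg z$ stands for $1-z$. The solutions correspond bijectively to the satisfying assignments. After padding with trivial equations, the system reads
$$\alpha_1(v)*\alpha_2(v)=\alpha_3(v),$$
where $v$ is the vector of all variables and the $\alpha_i$ are affine maps into $\mathbb F_p^{2n}$. Every variable is the left factor of some equation, so $\alpha_1$ is injective.

Take $(\varphi,\psi)$ from Lemma 7, and let $E_0=\mathbb F_{p^\nu}$. Consider the triples $(X,Y,Z)\in E_0^3$ for which some $v$ satisfies
$$X=\varphi(\alpha_1(v)),\qquad Y=\varphi(\alpha_2(v)),\qquad\psi(Z)=\alpha_3(v).$$
They form an affine subspace over $\mathbb F_p$. Describe it by a system $\Gamma(X,Y,Z)=\gamma$, with $\Gamma$ linear over $\mathbb F_p$. Since $X$ determines $v$, exactly $\#\Phi$ pairs $(X,Y)$ satisfy $\Gamma(X,Y,XY)=\gamma$.

**Step 2: One power.** Let $E=E_0(\beta)$ have degree $p+2$ over $E_0$. Write each $z\in E$ as $\sum_{i=0}^{p+1}z^{(i)}\beta^i$ with $z^{(i)}\in E_0$. If $x\in E_0+E_0\beta$, then
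$$x^{p+1}=\big((x^{(0)})^p+(x^{(1)})^p\beta^p\big)\big(x^{(0)}+x^{(1)}\beta\big),$$
and so $(x^{p+1})^{(1)}=(x^{(0)})^px^{(1)}$. Call $x$ *good* if
$$x\in E_0+E_0\beta\quad\text{and}\quad\Gamma\big((x^{(0)})^p,\ x^{(1)},\ (x^{p+1})^{(1)}\big)=\gamma.$$
The $p$-th power map permutes $E_0$, so there are exactly $\#\Phi$ good elements.

**Step 3: One inversion.** We use the classical fact that inversion in a field extension maps a line to a rational normal curve. Let $\Delta=p^2$, and note that $\Delta>p+1$. Let $K_0=E(\theta)$ have degree $\Delta+1$ over $E$, and let $\mu$ be the minimal polynomial of $\theta$ over $E$. Write
$$\frac{\mu(T)}{T-\theta}=\sum_{i=0}^{\Delta}\omega_iT^i.$$
Each $\omega_i$ is a monic polynomial in $\theta$ of degree $\Delta-i$ with coefficients in $E$. Hence the $\omega_i$ form a basis of $K_0$ over $E$, and $\omega_\Delta=1$. For $x\in E$ we have
$$(x-\theta)\sum_i x^i\omega_i=\mu(x)\in E^*.$$

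Let $U_1=E+E\theta$. Its nonzero elements are the $E^*$-multiples of $1$ and of the elements $x-\theta$. In the basis $(\omega_i)$, their inverses are therefore exactly the vectors
$$(0,\dots,0,\lambda)\quad\text{and}\quad\lambda(1,x,\dots,x^\Delta),\qquad\lambda\in E^*,\ x\in E.\tag{4}$$
Let $U_2$ consist of the elements $\sum_iz_i\omega_i$ that satisfy
$$z_0\in\mathbb F_p,\qquad z_\Delta=z_1^\Delta,\qquad z_1\in E_0+E_0\beta,\qquad\Gamma\big((z_1^{(0)})^p,\ z_1^{(1)},\ z_{p+1}^{(1)}\big)=z_0\gamma.$$
These conditions are $\mathbb F_p$-linear, because $\Delta$ is a power of $p$. The second condition excludes the vectors of the first kind in (4). A vector of the second kind lies in $U_2$ exactly when $\lambda\in\mathbb F_p^*$ and $x$ is good. Hence
$$W_1=\{u\in U_1\setminus\{0\}:1/u\in U_2\}$$
consists of exactly $\#\Phi$ orbits under multiplication by $\mathbb F_p^*$.

**Step 4: One subspace.** Let $K=K_0(\eta)$ have degree $3$ over $K_0$. Set $U=U_1+\eta U_2$ and $a=\eta$. For $u_i,u_i'\in U_i$, the equation $(u_1+\eta u_2)(u_1'+\eta u_2')=\eta$ says that
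$$u_1u_1'=0,\qquad u_1u_2'+u_2u_1'=1,\qquad u_2u_2'=0.$$
After swapping the two factors if necessary, we have $u_1'=0$. Then $u_1u_2'=1$, and consequently $u_2=0$. Thus $W$ is the disjoint union of $W_1$ and $\{\eta/u:u\in W_1\}$, and each class contains exactly one orbit of $W_1$. The degree of $K$ is $\kappa_0\nu$, and all steps take polynomial time. $\square$

## 5 The two rational functions

Fix $K$, $U$ and $a$ from Theorem 11, and an integer $1\le\tau\le n$. We may assume that $n$ exceeds a suitable constant. We first choose the field $\mathbb F$. Then we construct $g$, which confines $t$ to a subfield, and $h$, which tests for a factorization.

### 5.1 The field

Fix a prime $\rho>\kappa_0$, and a prime $r$ dividing $1+p+\dots+p^{\rho-1}$. The order of $p$ modulo $r$ is $\rho$. Otherwise we would have $p\equiv1\pmod r$, and the sum would be congruent to $\rho$. This would give $\rho=r<p$, which is false. In particular $r>\rho$.

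Let $r^{i_0}$ be the largest power of $r$ dividing $p^\rho-1$. Let $i_1\ge1$ be least with $\rho r^{i_1}\ge\tau$, and put
$$R=\rho r^{i_1},\qquad m=r^{i_0+i_1}.$$
Both numbers are $O(\tau)$. Since $r$ is odd, the $r$-adic valuation satisfies $v_r(p^{\rho e}-1)=i_0+v_r(e)$ for all $e\ge1$. So the order of $p$ modulo $m$ is $R$.

Define the fields $K\subset K'\subset\mathbb F$ by
$$[K':K]=p,\qquad[\mathbb F:K']=R.$$
Write $\kappa=[K':\mathbb F_p]=p\kappa_0\nu$ and $N=[\mathbb F:\mathbb F_p]=\kappa R$. Then $\kappa=O(n)$ and $N=O(n\tau)$. Every prime factor of $\kappa$ is smaller than $\rho$, so $\kappa$ and $R$ are coprime.

**Lemma 12.** *These fields have the following properties.*

1. *$\mathbb F$ contains a primitive $m$-th root of unity $\zeta$. The powers $1,\zeta,\dots,\zeta^{R-1}$ form a basis of $\mathbb F$ over $K'$, and every power of $\zeta$ is an $\mathbb F_p$-linear combination of them.*
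2. *The map $z\mapsto z^m$ permutes $K'$.*
3. *Every element of $\mathbb F$ whose degree over $K'$ is less than $\rho$ lies in $K'$.*
4. *$K$ has a subfield $\mathbb F_s$ with $N\le s\le N^2$.*

*Proof.* The field $\mathbb F_p(\zeta)$ has degree $R$, which divides $N$ and is coprime to $\kappa$. This gives item 1. Since $\rho\nmid\kappa$, the prime $r$ does not divide $p^\kappa-1$, which gives item 2. For item 3, the degree of the element divides $R$, and the least prime factor of $R$ is $\rho$.

For item 4, let $s$ be the first of $p,p^2,p^4,\dots$ that is at least $N$. Then $s\le N^2$. The exponent $\log_ps$ is a power of two and is $O(\log n)$, so it divides $\nu$. $\square$

### 5.2 Confining the value to a subfield

We choose a hyperplane that contains $K'$ but contains no intermediate field outside $K'$. Splitting will force this hyperplane to contain $1/(w+v)$ for all $v\in\mathbb F_s$. These elements span the whole field $\mathbb F_s(w)$, so $w$ must lie in $K'$.

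**Lemma 13.** *In time $\mathrm{poly}(n)$ one can compute a rational function $g$ over $\mathbb F$ of degree $s^2$ such that*
$$K\cup\{\infty\}\ \subseteq\ \mathrm{Split}(g)\ \subseteq\ K'\cup\{\infty\}.$$

*Proof.* Let $\sigma_1$ and $\sigma_2$ generate the subfields $\mathbb F_{p^\rho}$ and $\mathbb F_{p^r}$ of $\mathbb F$. Neither lies in $K'$. Choose an $\mathbb F_s$-linear map $\pi:\mathbb F\to\mathbb F_s$ that vanishes on $K'$ and is nonzero at both $\sigma_1$ and $\sigma_2$. This is possible whether or not their images in $\mathbb F/K'$ are proportional.

A subfield of $\mathbb F$ that is not contained in $K'$ has degree divisible by $\rho$ or by $r$, so it contains $\sigma_1$ or $\sigma_2$. Therefore
$$\text{every subfield on which }\pi\text{ vanishes is contained in }K'.\tag{5}$$

Write $\pi(z)=\mathrm{Tr}_{\mathbb F/\mathbb F_s}(cz)$ with $c\ne0$, and define
$$g(x)=B(x)^s-B(x),\qquad B(x)=\frac{c}{x^s-x}.$$
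We have $B^{-1}(\infty)=\mathbb F_s$ and $B^{-1}(0)=\{\infty\}$. For $w\in\overline{\mathbb F}^*$, Fact 4 shows that $B^{-1}(w)\subseteq\mathbb F$ if and only if $w\in\mathbb F$ and $\pi(1/w)=0$.

It follows that $\infty\in\mathrm{Split}(g)$. Now let $t\in\mathbb F$, and let $w\in\overline{\mathbb F}$ satisfy $w^s-w=t$. The solutions of this equation form the coset $w+\mathbb F_s$. So $t$ is a split value exactly when
$$w\in\mathbb F\quad\text{and}\quad\pi\Big(\frac1{w+v}\Big)=0\ \text{ for all }v\in\mathbb F_s\text{ with }w+v\ne0.\tag{6}$$

If $t\in K$, then $\mathrm{Tr}_{K'/\mathbb F_s}(t)=p\,\mathrm{Tr}_{K/\mathbb F_s}(t)=0$. Hence $w\in K'$, and (6) holds.

Conversely, assume (6). If $w\in\mathbb F_s$, then $t=0\in K'$. Otherwise let $L=\mathbb F_s(w)$ and $e=[L:\mathbb F_s]$. Since $e\le N\le s$, we can pick distinct $v_1,\dots,v_e\in\mathbb F_s$.

We claim that the elements $1/(w+v_i)$ are independent over $\mathbb F_s$. A relation with coefficients $\lambda_i$ makes $w$ a root of
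$$\sum_i\lambda_i\prod_{j\ne i}(T+v_j).$$
This polynomial has degree less than $e$, so it is zero. Substituting $T=-v_i$ gives $\lambda_i=0$, which proves the claim.

These $e$ elements thus span $L$, and by (6) the map $\pi$ vanishes on $L$. By (5) we get $w\in K'$, and so $t\in K'$. $\square$

### 5.3 Testing for a factorization

Applying Lemma 5 directly to $U$ would cost exponential degree. Instead we test all the multiples $\zeta^iu$ against one subspace of small codimension. Each equation of that subspace then imposes $R$ equations of our choice on $u$.

**Lemma 14.** *In time $\mathrm{poly}(n)$ one can compute an $\mathbb F_p$-subspace $\Lambda\subseteq\mathbb F$ of codimension at most $\lceil\kappa/R\rceil$ such that, for every $u\in K'$,*
$$u\in U\iff\zeta^iu\in\Lambda\ \text{ for all }i.$$

*Proof.* Put $j=\lceil\kappa/R\rceil$. The codimension of $U$ in $K'$ is at most $jR$. So $U$ is defined inside $K'$ by equations
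$$\mathrm{Tr}_{K'/\mathbb F_p}(b_{l,i}u)=0,\qquad1\le l\le j,\quad0\le i<R,$$
with $b_{l,i}\in K'$. By Lemma 12(1) and Fact 4, there are $c_l\in\mathbb F$ such that $\mathrm{Tr}_{\mathbb F/K'}(c_l\zeta^i)=b_{l,i}$ for $0\le i<R$. Let
$$\Lambda=\{z\in\mathbb F:\mathrm{Tr}_{\mathbb F/\mathbb F_p}(c_lz)=0\text{ for all }l\}.$$
For $u\in K'$ and $0\le i<R$, transitivity of the trace gives
$$\mathrm{Tr}_{\mathbb F/\mathbb F_p}(c_l\zeta^iu)=\mathrm{Tr}_{K'/\mathbb F_p}(b_{l,i}u).$$
Thus $u\in U$ if and only if $u,\zeta u,\dots,\zeta^{R-1}u$ all lie in $\Lambda$. By Lemma 12(1), every other $\zeta^iu$ is an $\mathbb F_p$-linear combination of these. $\square$

Let $A$ be the polynomial that Lemma 5 assigns to $\Lambda$. Put $m'=(p-1)m$, and define
$$h(y)=J(A(y)),\qquad J(w)=w^{m'}+(a/w)^{m'}.\tag{7}$$
The degree of $h$ is $2m'\deg A$.

**Lemma 15.** *We have $\infty\in\mathrm{Split}(h)$ and $\mathrm{Split}(h)\cap K'=J(W)$. The set $J(W)$ lies in $K$ and has exactly $\#\Phi$ elements.*

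*Proof.* The fiber $h^{-1}(\infty)$ consists of $\infty$ and the roots of $A$. Those roots lie in $\mathbb F$ because $0\in\Lambda$.

Let $t\in\mathbb F$, and pick any $u\in\overline{\mathbb F}^*$ with $J(u)=t$. Then
$$w^{m'}(J(w)-t)=\big(w^{m'}-u^{m'}\big)\big(w^{m'}-(a/u)^{m'}\big).$$
Since $m$ is coprime to $p-1$, the $m'$-th roots of unity are the elements $\lambda\zeta^i$ with $\lambda\in\mathbb F_p^*$. Hence
$$J^{-1}(t)=\{\lambda\zeta^iu,\ \lambda\zeta^ia/u\ :\ \lambda\in\mathbb F_p^*,\ 0\le i<m\}.\tag{8}$$
By Lemma 5, $t$ is a split value of $h$ if and only if
$$\zeta^iu\in\Lambda\quad\text{and}\quad\zeta^ia/u\in\Lambda\qquad\text{for all }i.\tag{9}$$

If $u\in W$, then $J(u)\in K$, and (9) holds by Lemma 14.

Conversely, suppose that $t\in K'$ is a split value. By (9), $u\in\mathbb F$. The element $u^m$ is a root of
$$Z^{2(p-1)}-tZ^{p-1}+a^{m'}\in K'[Z].$$
Since $2(p-1)<\rho$, Lemma 12(3) gives $u^m\in K'$. By Lemma 12(2), $u^m=v^m$ for some $v\in K'$. Then $J(v)=t$, so (9) also holds with $v$ in place of $u$. Lemma 14 now puts both $v$ and $a/v$ in $U$. Thus $t\in J(W)$.

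It remains to count. By Lemma 12(2), the only power of $\zeta$ in $K'$ is $1$. So (8) shows that two elements of $W$ have the same image under $J$ exactly when they lie in the same class. Theorem 11 gives $|J(W)|=\#\Phi$. $\square$

## 6 Completing the proofs

### 6.1 Proof of Theorem 3

The reduction is summarized below.

**Algorithm 1** From a formula to a polynomial

Input: a 3CNF formula $\Phi$ of size $n$, and an integer $1\le\tau\le n$.

1. Compute $K$, $U$ and $a$ by Theorem 11.
2. Construct $K'$, $\mathbb F$ and $\zeta$ as in Section 5.1.
3. Compute $g$ by Lemma 13, and $h$ by Equation (7).
4. Output $\mathbb F$ and the coefficients of the polynomial $f$ in Equation (1).

By Lemmas 13 and 15,
$$\mathrm{Split}(g)\cap\mathrm{Split}(h)=\{\infty\}\cup J(W),$$
and this set has $\#\Phi+1$ elements. The degree of $g$ is a power of $p$, whereas the degree of $h$ is divisible by $r\ne p$. So Theorem 8 applies. It gives exactly $\binom{\#\Phi+1}{2}$ circuits, with the stated degree and rank.

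We have $\log|\mathbb F|=O(N)=O(n\tau)$ and
$$\deg f\le N^4+2(p-1)m\,p^{\lceil\kappa/R\rceil}\le n^{O(1)}2^{O(n/\tau)}.$$
Each step is deterministic and takes time polynomial in $n$ and $\deg f$. $\square$

### 6.2 Proof of Theorem 1

A circuit of degree at most $\deg f$ in a fixed number of variables can be expanded in polynomial time. So the degree-bounded problem is in NP.

For $k=2$, apply Theorem 3 with $\tau=n$, which takes polynomial time. If $\Phi$ is satisfiable, then $f$ has a circuit of degree $\deg f$. Otherwise it has no circuit of any degree.

For $k>2$, use $f+\sum_{i=1}^{k-2}z_iz_i'$, where the $z_i$ and $z_i'$ are new variables. A two-gate circuit for $f$ gives a $k$-gate circuit of the same degree for this sum.

For the converse, suppose that $Q+zz'$ has a circuit with $j+1$ gates, where $Q$ does not involve $z$ or $z'$. Some gate has a linear factor in which $z$ occurs. Set $z'=0$, and replace $z$ by the linear function of the other variables that makes this factor vanish. The result is a circuit for $Q$ with $j$ gates. Repeating this $k-2$ times turns a $k$-gate circuit for the sum into a two-gate circuit for $f$. $\square$

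### 6.3 Proof of Theorem 2

Suppose that a proper algorithm runs in time $T=T(d,|\mathbb F|)$. Given $\Phi$, compute $\mathbb F$ and $f$ by Theorem 3. Run the algorithm for $T$ steps with $d=\deg f$, answering its queries from the coefficients of $f$. Accept only if it outputs a $\Sigma\Pi\Sigma(2)$ circuit over $\mathbb F$ that expands to $f$.

This procedure never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $2/3$. Its running time is polynomial in $T$, $n$ and $2^{n/\tau}$.

For the first part take $\tau=n$. Then $d$ and $\log|\mathbb F|$ are polynomial in $n$, and both conclusions follow. Now suppose that the algorithm succeeds only when the circuit is unique. The procedure still accepts formulas with $\#\Phi=1$, since their polynomials have exactly one circuit. Valiant and Vazirani [VV86] give a randomized polynomial time map on 3CNF formulas that preserves unsatisfiability and sends a satisfiable formula to a uniquely satisfiable one with probability $\Omega(1/n)$. Composing with this map and repeating $O(n)$ times gives the same conclusions.

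For the second part, let $\tau$ be a constant and suppose that $T=O(|\mathbb F|^\varepsilon d^c)$. The procedure then takes time
$$n^{O(c+1)}\,2^{C(\varepsilon\tau+(c+1)/\tau)n},$$
where $C$ depends only on $p$. Let $\delta$ be the constant in rETH. Choose an integer $\tau>C(c+2)/\delta$, and put $\varepsilon=\tau^{-2}$. The running time becomes $O(2^{\delta n})$, contradicting rETH. $\square$

## A Constructing the embeddings

We use the following existence theorem.

**Theorem 16** ([CCXY18]; see also [BMN18]). *For every prime $p$ there is a constant $C$ such that, for every $b\ge1$, a $(b,\nu)$-embedding exists with $\nu\le Cb$.*

These embeddings are built from curves with at least $b$ rational points and genus $O(b)$. The tower of [GS95] supplies such a curve over $\mathbb F_{p^2}$ for every $b$, and passing to $\mathbb F_p$ doubles $\nu$.

*Proof of Lemma 7.* A $(b,\nu)$-embedding can be modified efficiently in three standard ways.

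- **Shortening.** Ignoring coordinates gives a $(b',\nu)$-embedding for every $b'\le b$.
- **Changing the field.** There is a $(b,\nu')$-embedding for every $\nu'\ge2\nu-1$. Represent elements of $\mathbb F_{p^\nu}$ by polynomials over $\mathbb F_p$ of degree less than $\nu$, and evaluate them at a generator of $\mathbb F_{p^{\nu'}}$. A product of two such polynomials has degree less than $\nu'$, so it can be recovered linearly from its value.
- **Concatenation.** There is an $(lb,(2l-1)\nu)$-embedding for every $l\le p^\nu$. Apply $\varphi$ to each of $l$ blocks, and interpolate the results at $l$ fixed points of $\mathbb F_{p^\nu}$ by a polynomial of degree less than $l$. Evaluate this polynomial at a generator of the extension of degree $2l-1$. To decode a product, recover the product polynomial, evaluate it at the $l$ points, and apply $\psi$.

Assume that $n$ is large, and take logarithms to base $2$. Let $b_0=\lceil\log\log n\rceil+1$. Exhaustive search finds the embedding of Theorem 16 for $b_0$ in time $p^{O(b_0^2)}\le\mathrm{poly}(n)$.

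Concatenate with $l=\lceil\log n\rceil\le2^{b_0}$ to reach length $b_1=b_0\lceil\log n\rceil$. Concatenate again with $l=\lceil2n/b_1\rceil\le2^{b_1}$. Both steps are allowed, since $p^\nu\ge2^b$ for every embedding. The length is now between $2n$ and $O(n)$, and the ratio $\nu/b$ is at most $4C$. Shorten to length $2n$, and change the field degree to the least power of two that is at least $2\nu-1$. $\square$
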